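# Almost Sure Local Optimality of Policy Gradient with ϕ-Divergence-Risk, Without Strict Saddles

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ni and Lai state that a three-time-scale policy gradient method for ϕ-Divergence-Risk (PhiD-R) converges almost surely to a locally optimal policy. We show that, for every step-size sequence they allow, there is an instance on which a degenerate saddle stops their recursion. We then prove a local optimality theorem for a perturbed method with one time scale and one trajectory per iteration. Almost surely, the risk converges, and the iterates approach a connected set from which no lower risk can be reached without first increasing the risk. No assumption is made on the critical points, and ϕ need not be smooth. For finite models with the usual policy classes and divergences, every limit point is a true local minimizer. The temperature of the perturbation may decay polynomially, with an exponent of order 1/κ for κ policy parameters, and this order is optimal for the method. Slower cooling gives global optimality.**

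***Index Terms*—risk-sensitive, ϕ-divergence, policy gradient, degenerate saddle points, stochastic approximation**

## I. INTRODUCTION

A policy with a small expected cost may still incur a very large cost from time to time. Risk-sensitive reinforcement learning (RL) therefore replaces the expectation by a risk measure. One broad family is ϕ-Divergence-Risk (PhiD-R), the worst expected cost over a ϕ-divergence ball [2]. It contains Conditional Value-at-Risk (CVaR) and Entropic Value-at-Risk (EVaR).

Ni and Lai [1] minimize PhiD-R by projected stochastic gradient steps in the policy parameter and two dual variables, on three time scales. Their main result, Theorem 2 of [1], asserts almost sure convergence to a locally optimal policy. Its proof assumes that the conjugate $\phi^*$ has two bounded derivatives on the relevant range, which fails for CVaR. Moreover, its Lyapunov argument identifies stationary points, and these need not be local minimizers. This leaves the following question.

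*Can a trajectory-based gradient recursion reach truly locally optimal policies almost surely, for nonsmooth divergences, however degenerate the saddle points are?*

We answer it as follows.

1. We give a single-time-scale method with Gaussian perturbations whose whole sequence of iterates converges almost surely to the bottom of a valley of the risk (Theorem 2). For finite models with the usual policies and divergences, all limit points are local minimizers (Corollary 1). This holds for every such instance, with no genericity condition.
2. With longer stages, the policies at the ends of the stages become globally optimal in the policy class (Theorem 3).
3. A modification of the method in [1] is necessary, because its guarantee fails for every admissible choice of step sizes (Proposition 1).
4. The order $1/\kappa$ of our cooling exponent cannot be improved (Proposition 2).

Several lines of work are related. In risk-sensitive RL, the method of [1] builds on [3], [4]. Rates to stationary points are known for smooth risk measures [5], and non-asymptotic guarantees for expectiles appear in [6]. Second-order stationarity is obtained in [7] for the expected cost. The global results in [8], [9] work in an augmented model and do not address an arbitrary fixed policy class.

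In stochastic approximation, the almost sure avoidance theorems cover strict saddles [10], [11], their nonsmooth analogues [12], [13], or generic definable objectives [14]. Degenerate saddles can trap such recursions even in one dimension [15]. Our recursion has the form used in simulated annealing [16]–[18], where logarithmic cooling yields global minima in probability. Theorem 3 belongs to that tradition. At a fixed noise level, hitting times are studied in [19] and long-run distributions in [20]. Theorem 2 concerns polynomial cooling and the whole sample path. We know of no earlier almost sure result that excludes arbitrary degenerate saddles in this regime, even for the expected cost.

The proof borrows several ideas. Chaining local Poincaré inequalities follows the path method of [18]. Small Fisher information as a form of local equilibrium comes from [21]. The comparison with a reflected diffusion follows [22], and gradient noise is absorbed into Gaussian noise in the spirit of [23]. Our restriction of the dual variables and truncation of densities are close to [24]. The new step is to arrange the stages so that all future increases of the risk together are smaller than the barriers that the current stage can cross.

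Section II reviews PhiD-R and defines our notion of optimality. Section III states the problem. Section IV gives the algorithm and its guarantees, Section V gives the two counterexamples, and Section VI concludes. Proofs are in the appendices.

## II. PRELIMINARIES

### A. ϕ-Divergence-Risk

Let $\phi$ be closed and convex, with $\phi(1)=0$ and $\phi=+\infty$ on $(-\infty,0)$. Let $\beta\ge0$.

**Definition 1.** For a bounded random variable $Z$,
$$\text{PhiD-R}_{\phi,\beta}[Z]=\sup\{\mathbb E[YZ]:\ \mathbb EY=1,\ \mathbb E\phi(Y)\le\beta\}.\tag{1}$$
We call the densities $Y$ in (1) *admissible*.

The following operations preserve the admissible set. Subtract a multiple of $y-1$ so that $\phi\ge0$. If $\beta>0$, divide $\phi$ and $\beta$ by $\beta$. If $\beta=0$, replace $\phi$ by the convex indicator of its zero set and set $\beta=1$. If, before or after these steps, $1$ is not interior to $\operatorname{dom}\phi$, then only $Y=1$ is admissible, and we use the indicator of $\{1\}$.

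We therefore assume that $\phi\ge0$, that $\beta=1$, and that $\operatorname{dom}\phi$ either equals $\{1\}$ or has $1$ in its interior.

**Theorem 1** ([2, Theorem 5.1], after a change of variable)**.** *For bounded $Z$,*
$$\text{PhiD-R}_{\phi,1}[Z]=\inf_{\nu>0,\ \omega\in\mathbb R}\mathbb E\Big[\omega+\nu+\nu\phi^*\Big(\frac{Z-\omega}{\nu}\Big)\Big].\tag{2}$$

### B. Local Optimality

Let $F$ be continuous on a compact convex set $\Theta$. For $h\ge0$, let $D(\theta,h)$ be the connected component of $\{F\le F(\theta)+h\}$ that contains $\theta$.

**Definition 2.** A *floor* at level $c$ is a connected component of $\{F\le c\}$ on which $F$ is identically $c$.

Suppose that $\{F\le c\}$ has finitely many components. They are compact and disjoint, so a floor $V$ has a neighborhood in which $F>c$ outside $V$. Every point of $V$ is then a local minimizer. In this case a floor is a stronger notion than a set of local minimizers, since it also excludes flat regions with a downhill exit.

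## III. PROBLEM STATEMENT

Consider a Markov decision process (MDP) with unknown transitions, horizon $T$, and policies $\pi(a|x,\theta)$. The parameter lies in a compact convex set $\Theta\subset\mathbb R^\kappa$ with nonempty interior. A trajectory $\xi$ has density $\mathbb P_\theta(\xi)$ with respect to a fixed measure. Its cost
$$J(\xi)=\sum_{i=0}^{T-1}\gamma^iC(x_i,a_i)$$
is scaled to lie in $[0,1]$. The goal is to minimize $F(\theta)$, the PhiD-R of $J$ under $\mathbb P_\theta$. The score $\nabla_\theta\log\mathbb P_\theta(\xi)=\sum_i\nabla_\theta\log\pi(a_i|x_i,\theta)$ can be computed without knowing the transitions.

**Assumption 1.** The densities have a common support and are continuously differentiable in $\theta$. For some $G$,
$$|\nabla_\theta\log\mathbb P_\theta(\xi)|\le G,\qquad\int|\nabla\mathbb P_\theta-\nabla\mathbb P_{\theta'}|\le G|\theta-\theta'|.$$

For a finite MDP, this follows from Assumption 1 of [1].

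**Assumption 2.** There is $M_0\ge1$ such that, for every $\theta$, the supremum (1) defining $F(\theta)$ is unchanged by the restriction $Y\le M_0$.

The algorithm does not use $G$ or $M_0$. Lemma 2 shows that Assumption 2 is automatic in two cases:

- for every $\phi$, if $J$ equals its essential supremum with positive probability, as in any finite MDP;
- for every state space, if $\phi(y)/y\to\infty$, as for CVaR, EVaR and the $\chi^2$-divergence.

## IV. TRAJECTORY-BASED POLICY GRADIENT

The integrand in (2) can be nonsmooth or infinite, so we smooth it. Let
$$\mathcal E=\{(y-1,v):v\ge\phi(y)\}\subset\mathbb R^2 .$$
This set is closed and convex and contains $0$. For $0<\mu\le1$ and $b\in\mathbb R^2$, define
$$S_\mu(b)=\max_{e\in\mathcal E}\Big\{\langle b,e\rangle-\frac\mu2|e|^2\Big\},\qquad u_\mu(J;\nu,\omega)=J+\nu+S_\mu(J-\omega,-\nu).$$
For $\nu>0$, the same formula with $\mu=0$ and a supremum gives the integrand in (2). Put
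$$z=(\theta,\nu,\omega),\qquad K=\Theta\times[0,1]^2,\qquad d=\kappa+2,\qquad L_\mu(z)=\mathbb E_\theta\,u_\mu(J;\nu,\omega).$$

Write $\Gamma_A$ for Euclidean projection onto $A$. Given one trajectory $\xi\sim\mathbb P_\theta$, compute the planar projection $(e_1,e_2)=\Gamma_{\mathcal E}\big((J(\xi)-\omega,-\nu)/\mu\big)$.

**Gradient estimates w.r.t. $\theta$, $\nu$ and $\omega$**
$$\hat g=\big(u_\mu(J(\xi);\nu,\omega)\,\nabla_\theta\log\mathbb P_\theta(\xi),\ \ 1-e_2,\ \ -e_1\big).\tag{3}$$

**Joint update**
$$z_{k+1}=\Gamma_K\big[z_k-\zeta\hat g_k+\sqrt{2\zeta\varepsilon}\,w_k\big],\qquad w_k\sim\mathcal N(0,I_d)\text{ independent}.\tag{4}$$

The step size $\zeta$, the temperature $\varepsilon$ and the smoothing parameter $\mu$ decrease in stages.

---

**Algorithm 1** Perturbed policy gradient for PhiD-R

1. **Given:** any $z_0\in K$ and positive integers $p_1,p_2,\dots$
2. **For** each stage $j=1,2,\dots$:
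   - Set $\varepsilon_j=64^{-j}$, $\ \mu_j=\varepsilon_j^2$, $\ t_j=\varepsilon_j^{-p_j}$ and $\zeta_j=t_j^{-9}$.
   - Repeat $t_j^{10}$ times: sample one trajectory from the current policy, form (3), and apply (4).
   - Let $\vartheta_j$ be the current policy parameter.

---

The step sizes, summed over iterations, have an infinite sum and a finite sum of squares.

**Assumption 3.** We have $p_{j+1}/p_j\to1$, and $p_j\ge2^{18}d$ for all large $j$.

A constant $p_j=p$ gives a temperature of order $k^{-1/(10p)}$ at iteration $k$. The choice $p_j=j$ works in every dimension.

**Theorem 2** (Local Optimality)**.** *Under Assumptions 1–3, the following hold almost surely for Algorithm 1.*

1. *The risk $F(\theta_k)$ converges to a limit $F_\infty$. For all large $j$ and all $k$ after stage $j$,*
$$|F(\theta_k)-F_\infty|\le\varepsilon_j\log t_j .$$
*For constant $p_j=p$, this gives $|F(\theta_k)-F_\infty|=O(k^{-1/(10p)}\log k)$.*
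2. *There is a floor $V$ of $F$ at level $F_\infty$ such that $\operatorname{dist}(\theta_k,V)\to0$.*

*Proof Sketch.* A stage tracks a reversible diffusion at temperature $\varepsilon$ for time $t$. During the stage the smoothed objective rises by at most $12\varepsilon\log t$. At its end, the risk is nearly minimal among all policies reachable over a barrier of height $\frac13\varepsilon\log t$. The temperature drops fast enough that all later rises sum to less than this height. The future path therefore stays in a sublevel component on which the risk is almost constant. Appendix B gives the full proof.

**Corollary 1.** *Let the MDP be finite and let Assumptions 1 and 3 hold. Suppose that $\Theta$, $\phi$ and the maps $\theta\mapsto\pi(a|x,\theta)$ are definable in the real exponential field. Then, almost surely, every limit point of $(\theta_k)$ is a local minimizer of $F$ on $\Theta$. If the local minimizers are isolated, $\theta_k$ converges to one of them.*

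*Proof.* Assumption 2 holds by Lemma 2. There are finitely many trajectories, so (1) shows that $F$ is definable. The real exponential field is o-minimal [25], and sets definable in an o-minimal structure have finitely many connected components [26]. Apply Theorem 2 and the remark after Definition 2. ∎

The corollary covers boxes and balls, Boltzmann policies, and softmax networks with sigmoid, tanh or softplus units. It covers CVaR, EVaR, and the $\chi^2$, Cressie–Read, Hellinger and total variation divergences.

**Theorem 3** (Global Optimality)**.** *Let Assumptions 1 and 2 hold, and suppose that $\varepsilon_j\log t_j\ge3$ for all large $j$. Then, almost surely, for all large $j$,*
$$F(\vartheta_j)\le\min_\Theta F+5d\,\varepsilon_j\log(1/\varepsilon_j).$$

## V. COUNTEREXAMPLES

### A. The Unperturbed Recursion

**Proposition 1.** *Consider the recursion (8)–(10) of [1] for EVaR, with $\phi(y)=y\log y$ and $\beta=1/10$. Fix any batch size, any compact ranges for $\nu>0$ and $\omega$, any step sizes satisfying Assumption 2 of [1], and any $\delta>0$. There is a one-step, two-action MDP with a $C^\infty$ policy on an interval $\Theta=[-A,A]$, satisfying Assumptions 1, 3 and 4 of [1], such that:*

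1. *the only local minimizer of the risk is $-A$;*
2. *from every $\theta_0\in[A/2,A]$, with probability at least $1-\delta$, $\theta_k>0$ for all $k$.*

*The statement also holds if zero-mean noise with a given variance bound is added to the gradient estimates.*

Thus Theorem 2 of [1] does not hold as stated, and no tuning within its step-size conditions restores it.

### B. Cooling Too Fast

**Proposition 2.** *Let $p_j=p$ with $9\le p\le\kappa/250$. There is a one-step, two-action MDP with a polynomial policy in $\kappa$ parameters such that, for the expected cost, with positive probability no limit point of the sequence $(\theta_k)$ from Algorithm 1 is a local minimizer.*

This instance meets every hypothesis of Corollary 1 except Assumption 3. Hence the requirement that $p$ be at least of order $\kappa$ is sharp up to an absolute constant.

## VI. CONCLUSION

Projected policy gradient with a polynomially decaying temperature converges almost surely to a floor of PhiD-R, whatever the structure of the saddle points. The convergence is to a connected set of equal risk, which need not be a single point. To conclude that its points are local minimizers, we use that sublevel sets have finitely many components. Our constants are far from practical, so the results describe the limit of the recursion and are not efficiency guarantees.

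## APPENDIX A: COMPUTING GRADIENT ESTIMATES

In the appendices, $C$ and $c$ denote positive constants that may change from line to line. They may depend on the instance, including $d$, but not on $\mu$, $\varepsilon$, $t$ or the starting point.

**Lemma 1.** *Under Assumptions 1 and 2:*

1. *The estimate (3) is unbiased for $\nabla L_\mu$. Moreover $0\le L_\mu\le3/\mu$, $|\hat g|\le C/\mu$, and $\nabla L_\mu$ is $C/\mu$-Lipschitz on $K$.*
2. *$L_\mu(z)$ is convex in $(\nu,\omega)$ and concave as a function of $1/\mu$.*
3. *$F(\theta)-C\sqrt\mu\le\min_{(\nu,\omega)\in[0,1]^2}L_\mu(\theta,\nu,\omega)\le F(\theta)$. In particular, $F$ is continuous.*

*Proof.* Let $S_0$ be the support function of $\mathcal E$. Then $S_\mu$ is its Moreau envelope:
$$S_\mu(b)=\min_{b'}\Big\{S_0(b')+\frac{|b-b'|^2}{2\mu}\Big\},\qquad\nabla S_\mu(b)=\Gamma_{\mathcal E}(b/\mu).$$
It is convex in $b$, and it is a minimum of affine functions of $1/\mu$. This proves part 2.

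Since $0\in\mathcal E$, we have $0\le S_\mu(b)\le|b|^2/(2\mu)$ and $|\nabla S_\mu(b)|\le|b|/\mu$. Also $\nabla S_\mu$ is $1/\mu$-Lipschitz, and $|b|^2\le2$ for the arguments that occur. Differentiating $L_\mu=\int u_\mu\mathbb P_\theta$ under the integral and using Assumption 1 proves part 1.

For the upper bound in part 3, note that
$$u_\mu\le u_0=J+\nu+\sup_{y\in\operatorname{dom}\phi}\{(y-1)(J-\omega)-\nu\phi(y)\}.$$
For $\omega\ge1$ only $y\le1$ matters, so $u_0$ is nondecreasing in $\omega$ there. Similarly, it is nonincreasing for $\omega\le0$. For $\nu>1$ we have $u_0(J;\nu,\omega)>1\ge u_0(J;0,1)$. Hence the infimum of $\mathbb E_\theta u_0$ over $[0,1]^2$ is at most the infimum in (2).

For the lower bound, take an admissible $Y\le M_0$. Replace $Y$ by $1$ on $\{\phi(Y)>\mu^{-1/2}\}$, an event of probability at most $\sqrt\mu$. Restore the mean to $1$ by scaling down either the part above $1$ or the part below $1$. The result $Y'$ lies pointwise between $1$ and $Y$, and
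$$\mathbb E|Y-Y'|\le2M_0\sqrt\mu,\qquad\mathbb E\phi(Y')\le1,\qquad\phi(Y')\le\mu^{-1/2}.$$
Choosing $e=(Y'-1,\phi(Y'))$ in the definition of $S_\mu$ gives
$$L_\mu(z)\ge\mathbb E[Y'J]-\frac\mu2\big(M_0^2+\mu^{-1/2}\big)\ge\mathbb E[YJ]-C\sqrt\mu .$$
Take the supremum over $Y$. Finally, $F$ is a uniform limit of continuous functions. ∎

## APPENDIX B: PROOFS OF THEOREMS 2 AND 3: CONVERGENCE ANALYSIS

### A. One Stage

Fix a stage with parameters $\varepsilon$, $t$ and $\zeta=t^{-9}$. Index its iterates as $z_0,\dots,z_n$, where $n=t^{10}$, and write $H=L_{\varepsilon^2}$. By Lemma 1,
$$F(\theta)\le H(z)+C\varepsilon\quad\text{for all }z=(\theta,\nu,\omega)\in K.\tag{5}$$
Also, $H$ changes by at most $C\varepsilon$ over a distance $\varepsilon^3$.

**Proposition 3.** *Let $\varepsilon$ be small enough and let $t\ge\varepsilon^{-18d}$. From any $z_0$, with probability at least $1-C\varepsilon$:*

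1. *all steps have length at most $\varepsilon^3$, and $H\le H(z_0)+12\varepsilon\log t$ on the polygonal path through $z_0,\dots,z_n$;*
2. *$H(z_n)\le\min_DF+4d\varepsilon\log(1/\varepsilon)$, where $D=D(\theta_n,\frac13\varepsilon\log t)$.*

*Proof.* We use Lemmas 3–5 and the process $X$, time $t_0$ and event $\Omega_0$ defined in Appendix C.

On $\Omega_0$ we have $H(X_s)\le H(z_0)+C\varepsilon$ for $s\le t_0$. By Lemma 4, for each $k\zeta\ge t_0$,
$$\Pr\big(\Omega_0,\ H(X_{k\zeta})>H(z_0)+11\varepsilon\log t\big)\le C\varepsilon^{-4d}t^{-11}.$$
The sum over $k\le t^{10}$ is at most $C\varepsilon$. On the event of Lemma 3, every point of the polygon is within $2\varepsilon^3$ of some $X_{k\zeta}$. Since $C\varepsilon\le\varepsilon\log t$ for small $\varepsilon$, part 1 follows.

By Lemmas 3 and 5, with probability at least $1-C\varepsilon$ the point $z_n$ is not unstable, in the sense defined before Lemma 5. Consider the compact set
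$$\Lambda=\{z\in K:\ \theta\in D,\ H(z)\le H(z_n)+\tfrac12\varepsilon\log t\}.$$
For $\theta\in D$, Lemma 1 and (5) give
$$\min_{\nu,\omega}H(\theta,\nu,\omega)\le F(\theta)\le H(z_n)+C\varepsilon+\tfrac13\varepsilon\log t .$$
Hence every fiber of $\Lambda$ over $D$ is nonempty, and each fiber is convex. A partition of $\Lambda$ into two nonempty compact sets would therefore project to such a partition of $D$. So $\Lambda$ is connected. It contains $z_n$ and a point at which $H\le\min_DF$. Since $z_n$ is not unstable, part 2 follows. ∎

### B. Proof of Theorem 2

Put
$$\lambda_j=\varepsilon_j\log(1/\varepsilon_j),\qquad h_j=\varepsilon_j\log t_j=p_j\lambda_j,\qquad D_j=D(\vartheta_j,h_j/3).$$
Since $\sum_j\varepsilon_j<\infty$, the Borel–Cantelli lemma shows that, almost surely, the conclusions of Proposition 3 hold in every sufficiently late stage. Fix such a sample path. Throughout, $j$ is large. Assumption 3 then gives
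$$h_{j+1}\le h_j/60,\qquad2^{15}d\lambda_j\le h_j/8 .$$

*Step 1: Changing the smoothing.* Let $z$ be the last iterate of stage $j$. Proposition 3 and Lemma 1 give
$$L_{\mu_j}(z)\le F(\vartheta_j)+4d\lambda_j,\qquad L_{2\mu_j}(z)\ge F(\vartheta_j)-C\varepsilon_j .$$
Since $\mu_j/\mu_{j+1}=2^{12}$, concavity in $1/\mu$ yields
$$\begin{aligned}L_{\mu_{j+1}}(z)&\le L_{\mu_j}(z)+2(2^{12}-1)\big(L_{\mu_j}(z)-L_{2\mu_j}(z)\big)\\&\le F(\vartheta_j)+(2^{15}-4)d\lambda_j+C\varepsilon_j .\end{aligned}$$

*Step 2: Confinement.* Combine Step 1 with (5) and part 1 of Proposition 3, and use $\varepsilon_j=o(\lambda_j)$. On the whole polygonal path of stage $j+1$,
$$F\le F(\vartheta_j)+2^{15}d\lambda_j+12h_{j+1}\le F(\vartheta_j)+\tfrac{13}{40}h_j .$$
Summing over the later stages shows that, on the entire polygonal path after stage $j$,
$$F\le F(\vartheta_j)+\tfrac{13}{40}\cdot\tfrac{60}{59}h_j<F(\vartheta_j)+\tfrac13h_j .$$
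The projection of this path to $\Theta$ is connected and starts at $\vartheta_j$. It therefore lies in $D_j$.

*Step 3: Convergence of the risk.* By (5) and part 2 of Proposition 3,
$$F(\vartheta_j)\le\min_{D_j}F+5d\lambda_j .\tag{6}$$
The oscillation of $F$ on $D_j$ is thus at most $h_j/3+5d\lambda_j\le h_j$. Since $h_j\to0$, Step 2 shows that $F(\theta_k)$ converges, with the stated bound. If $p_j=p$ and $k$ is in stage $j+1$, then $t_j^{10}\le k\le2t_{j+1}^{10}$. This gives $h_j=O(k^{-1/(10p)}\log k)$.

*Step 4: The limit is a floor.* The sequence $(\theta_k)$ is bounded and its steps tend to zero, so its set of limit points is nonempty and connected. This set lies in $\{F=F_\infty\}$ and in $D_j$ for every large $j$. Let $V$ be the component of $\{F\le F_\infty\}$ containing it. Then $\operatorname{dist}(\theta_k,V)\to0$.

Since $F_\infty\le F(\vartheta_j)+h_j/3$ and the connected set $V$ meets $D_j$, we have $V\subset D_j$. The oscillation of $F$ on $V$ is therefore at most $h_j$ for every large $j$, so it is zero. Hence $V$ is a floor. ∎

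### C. Proof of Theorem 3

For large $j$ we have $t_j\ge e^{3/\varepsilon_j}\ge\varepsilon_j^{-18d}$. Proposition 3, inequality (5) and the Borel–Cantelli lemma again give (6) for all large $j$. Since $0\le F\le1$ and $h_j/3\ge1$, we have $D_j=\Theta$. ∎

## APPENDIX C: TECHNICAL LEMMAS

### A. Bounded Densities

**Lemma 2.** *Let Assumption 1 hold and let $\bar J=\operatorname{ess\,sup}J$. Assumption 2 holds if $\{J=\bar J\}$ has positive probability, or if $\phi(y)/y\to\infty$.*

*Proof.* All ratios $\mathbb P_\theta/\mathbb P_{\theta'}$ are at most $e^{G\operatorname{diam}\Theta}$. So $\bar J$ does not depend on $\theta$, and probabilities of events are comparable uniformly in $\theta$.

Suppose first that $A=\{J=\bar J\}$ has probability at least $1/M_0$ for every $\theta$. Replace an admissible $Y$ on $A$ by its conditional mean there. Then cut $Y$ at $M_0$ and spread the removed mass uniformly over $A$. The value on $A$ stays at most $M_0$, because the total mass is $1$. By convexity, neither operation increases $\mathbb E\phi(Y)$. Neither decreases $\mathbb E[YJ]$.

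Now let $\phi(y)/y\to\infty$. We may assume that $\operatorname{dom}\phi$ is unbounded and that $J<\bar J$ almost surely. Put $a=\inf\operatorname{dom}\phi<1$. Admissible densities are uniformly integrable, uniformly in $\theta$. So there is $\eta\in(0,1]$ with $\mathbb E[Y;J>\bar J-\eta]\le(1-a)/2$ for all of them. Since $Y\ge a$,
$$F(\theta)\le a\,\mathbb E_\theta J+(1-a)\bar J-2b,\qquad b=\eta(1-a)/4 .$$
Let $A=\{J>\bar J-b/2\}$, $a'=a+b/2$ and $Y_0=a'+(1-a')\mathbf 1_A/\mathbb P_\theta(A)$. Then $\mathbb E[Y_0J]\ge F(\theta)+b$. Both $Y_0$ and $\phi(Y_0)$ are bounded by some $C_1>1$ that is independent of $\theta$. Choose $M_0\ge C_1$ with $\phi(M_0)/M_0\ge C_1/b$.

Given an admissible $Y$, put $s=\mathbb E(Y-M_0)^+/b$. Cut $Y$ at $M_0$ and add the removed mass on $\{Y<1\}$ without exceeding $1$ there. The result $Y_1$ satisfies
$$0\le\mathbb E\phi(Y_1)\le1-sC_1,\qquad\mathbb E[Y_1J]\ge\mathbb E[YJ]-sb .$$
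In particular $s\le1$. The density $(1-s)Y_1+sY_0$ is admissible, is at most $M_0$, and has value at least $\mathbb E[YJ]$. ∎

### B. Comparison with a Reflected Diffusion

We keep the notation of Appendix B-A. Let $B=C\varepsilon^{-2}$ bound both $|\hat g|$ and the Lipschitz constant of $\nabla H$. We use three known facts about a compact convex body $K$.

**(R1)** [27] A continuous or step path $R$ starting in $K$ has a unique reflection $X=R+\Phi$ in $K$. Here $\Phi_0=0$, $\Phi$ has finite variation $|\Phi|$, and $\langle d\Phi_s,y-X_s\rangle\ge0$ for all $y\in K$. Reflection is nonanticipative, and for step paths it is iterated projection. If $\Delta=\sup_{s\le t}|R_s-R'_s|$, then Lemma 2.2 of [27] gives
$$\sup_{s\le t}|X_s-X'_s|^2\le\Delta^2+4\Delta(|\Phi|_t+|\Phi'|_t).$$

**(R2)** [27], [28] The equation $dX=-\nabla H(X)\,ds+\sqrt{2\varepsilon}\,dW+d\Phi$ has a unique solution. Let $m$ be the probability measure on $K$ with density proportional to $e^{-H/\varepsilon}$. The Markov semigroup $T_s$ of the solution is self-adjoint on $L^2(m)$. Its Dirichlet form is $\varepsilon\int\nabla f\cdot\nabla g\,dm$, with domain $W^{1,2}(K)$.

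**(R3)** [29] Reflected Brownian motion in $K$ has a transition density at most $Cs^{-d/2}$ for $0<s\le1$.

Let $X$ start at $z_0$ and solve the equation in (R2), except that its drift is zero until time $t_0=\varepsilon^7$. Define
$$\Omega_0=\Big\{\sup_{s\le t_0}|X_s-z_0|\le\varepsilon^3\Big\}.$$

**Lemma 3.** *Let $\varepsilon$ be small and let $t\ge\varepsilon^{-9}$. There is a coupling under which, with probability at least $1-C\varepsilon$, the event $\Omega_0$ holds and*
$$\max_{k\le n}|z_k-X_{k\zeta}|\le\varepsilon^3,\qquad\max_{k<n}|z_{k+1}-z_k|\le\varepsilon^3 .$$

*Proof.* The reflection term does not increase $|X-z_0|^2$. Itô's formula and optional stopping give $\Pr(\Omega_0^c)\le2d\varepsilon t_0/\varepsilon^6=2d\varepsilon^2$. The bound on the steps follows from $|z_{k+1}-z_k|\le\zeta B+\sqrt{2\zeta\varepsilon}\,|w_k|$ and Gaussian tails. It remains to build the coupling.

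*Step 1: Removing the gradient noise.* Let $\bar z_k$ follow (4) with $\nabla H(\bar z_k)$ in place of $\hat g_k$. From a common point, after centering and scaling, the two unprojected steps are distributed as $w+A$ and $w$. Here $w$ is standard normal, $A$ is independent of $w$, $\mathbb EA=0$, and $|A|^2\le2\zeta B^2/\varepsilon\le1$. With an independent copy $A'$, their $\chi^2$-divergence is
$$\mathbb Ee^{\langle A,A'\rangle}-1\le(2\zeta B^2/\varepsilon)^2 .$$
By the chain rule and data processing, the Kullback–Leibler (KL) divergence between the laws of $(z_k)$ and $(\bar z_k)$ is at most $Ct^{-8}\varepsilon^{-10}\le C\varepsilon^2$.

*Step 2: Replacing projection by reflection.* Realize the Gaussian steps of $\bar z$ as Brownian increments, and put
$$R_s=z_0-\int_0^s\nabla H(\bar z_{\lfloor r/\zeta\rfloor})\,dr+\sqrt{2\varepsilon}\,W_s .$$
Let $\bar X=R+\Phi$ be its reflection. The path $\bar z_{\lfloor s/\zeta\rfloor}$ is the reflection of $R_{\zeta\lfloor s/\zeta\rfloor}$. Call its reflection term $\Phi'$.

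Take a ball in $K$ with center $z^\circ$ and radius $r^\circ$. Then $\langle d\Phi,z^\circ-\bar X\rangle\ge r^\circ d|\Phi|$, so Itô's formula for $|\bar X-z^\circ|^2$ gives $\mathbb E|\Phi|_t\le CBt$. Likewise, the inequality
$$|\Gamma_Ky-z^\circ|^2+2r^\circ|\Gamma_Ky-y|\le|y-z^\circ|^2$$
gives $\mathbb E|\Phi'|_t\le CBt$ after summing over the steps.

The two driving paths differ by at most $\zeta^{1/3}$, except with probability $Cn\exp(-c\zeta^{-1/3})$. Since $K$ is bounded, (R1) yields
$$\mathbb E\sup_{s\le t}|\bar X_s-\bar z_{\lfloor s/\zeta\rfloor}|^2\le C\zeta^{1/3}Bt\le Ct^{-2}\varepsilon^{-2}.\tag{7}$$
By Markov's inequality, this distance exceeds $\varepsilon^3$ with probability at most $C\varepsilon$.

*Step 3: Correcting the drift.* Both $R$ and the driving path of $X$ have noise $\sqrt{2\varepsilon}\,W$ and a drift that is a bounded nonanticipative functional of the path. By Girsanov's theorem and (7), the KL divergence of the first law from the second is at most
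$$\frac1{4\varepsilon}\big(t_0B^2+tB^2\cdot Ct^{-2}\varepsilon^{-2}\big)\le C(\varepsilon^2+t^{-1}\varepsilon^{-7})\le C\varepsilon^2 .$$

By Pinsker's inequality, Steps 1 and 3 give couplings with $(z_k)=(\bar z_k)$ and with $\bar X=X$, each failing with probability at most $C\varepsilon$. Glue them to the joint law in Step 2. ∎

### C. Local Equilibrium

Let $f_s$ be the density, with respect to $m$, of the measure $\Pr(\Omega_0,\ X_{t_0+s}\in\cdot\,)$. Put $t'=t-t_0\ge t/2$ and $g=\sqrt{1+f_{t'}}$. Note that $\int g^2\,dm\le2$.

**Lemma 4.** *For every $s\ge0$, the Lebesgue density of $f_s\,dm$ at $z$ is at most*
$$C\varepsilon^{-4d}e^{-(H(z)-H(z_0))/\varepsilon}.$$
*Moreover, $I:=\int|\nabla g|^2\,dm\le C\varepsilon^{-7}/t$.*

*Proof.* By (R3), $X_{t_0}$ has density at most $C\varepsilon^{-4d}$. On $\Omega_0$ we have $H(X_{t_0})\le H(z_0)+C\varepsilon$, which proves the first claim for $s=0$. That claim is a constant upper bound on $f_0$. By (R2), $f_s=T_sf_0$, and $T_s$ preserves such a bound.

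Since $0\le H\le3\varepsilon^{-2}$, we obtain $f_s\le\bar f:=\exp(C\varepsilon^{-3})$. Define
$$\chi=\frac{\log(1+f_{t'})}{\log(1+\bar f)}\in[0,1],\qquad\psi(s)=\int\chi\,T_sf_0\,dm .$$
By the spectral theorem, $\psi$ is analytic on $\operatorname{Re}s>0$ and bounded there by $\bar f$. For real $s$ we have $|\psi(s)|\le1$.

Let $Q$ be the Taylor polynomial of $\psi$ at $t'$, of degree $l=\lceil\log_2\bar f\rceil$. Cauchy's estimates give $|\psi-Q|\le\bar f\,2^{-l}\le1$ on $[t'/2,3t'/2]$, so $|Q|\le2$ there. Bernstein's inequality says that a polynomial of degree $l$ bounded by $1$ on $[-1,1]$ has derivative at most $l$ in absolute value at $0$. Hence
$$|\psi'(t')|=|Q'(t')|\le4l/t'\le C\varepsilon^{-3}/t .$$
On the other hand, (R2) gives
$$-\psi'(t')=\varepsilon\int\nabla\chi\cdot\nabla f_{t'}\,dm=\frac{4\varepsilon I}{\log(1+\bar f)} .$$
The two displays prove the second claim. ∎

Call $z\in K$ *unstable* if some connected set $\Lambda\subset K$ contains $z$ and a point $z'$ with
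$$\sup_\Lambda H\le H(z)+\tfrac12\varepsilon\log t,\qquad H(z')\le H(z)-4d\varepsilon\log(1/\varepsilon).\tag{8}$$

**Lemma 5.** *Let $\varepsilon$ be small and let $t\ge\varepsilon^{-18d}$. The probability that $\Omega_0$ holds and $X_t$ is within $\varepsilon^3$ of an unstable point is at most $C\varepsilon$.*

*Proof.* Put $r=\varepsilon^3$ and take a maximal $r$-separated set $z^1,\dots,z^N$ in $K$. Then $N\le C\varepsilon^{-3d}$. Let $K_i$ be the part of $K$ within distance $3r$ of $z^i$. These cells are convex and have bounded overlap. The density of $m$ varies by at most a constant factor on each. By convexity, a ball of radius $r$ centered in $K$ meets $K$ in volume at least $cr^d$.

Let $m_i=m(K_i)$, let $g_i$ be the Lebesgue average of $g$ on $K_i$, and let $I_i=\int_{K_i}|\nabla g|^2dm$. Then $\sum_iI_i\le CI$ and $m_ig_i^2\le C$. The Poincaré inequality on convex sets gives
$$\int_{K_i}(g-g_i)^2\,dm\le CI_i .\tag{9}$$
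Call $i$ and $i'$ adjacent if $|z^i-z^{i'}|\le2r$. In that case $m(K_i\cap K_{i'})\ge c\,m_i$, so (9) implies
$$m_i(g_i-g_{i'})^2\le C(I_i+I_{i'}).\tag{10}$$

Let $z$ be unstable, with $\Lambda$ and $z'$ as in (8). The closed $r$-balls about the $z^i$ cover the connected set $\Lambda$. So there is a chain of distinct, successively adjacent indices $i_0,\dots,i_l$ whose balls meet $\Lambda$, the first containing $z$ and the last containing $z'$. By (8),
$$m_{i_0}\le C\sqrt t\,m_i\quad\text{for every }i\text{ in the chain},\qquad m_{i_0}\le C\varepsilon^{4d}m_{i_l}.$$
The Cauchy–Schwarz inequality and (10) give $m_{i_0}(g_{i_0}-g_{i_l})^2\le CN\sqrt t\,I$. Also $m_{i_0}g_{i_l}^2\le C\varepsilon^{4d}$. Together with (9), these bounds yield
$$\Pr(\Omega_0,\ X_t\in K_{i_0})\le\int_{K_{i_0}}g^2\,dm\le C\big(N\sqrt t\,I+\varepsilon^{4d}\big).$$
Every point of $K$ within $r$ of $z$ lies in $K_{i_0}$. Summing over at most $N$ such cells and using Lemma 4 bounds the required probability by
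$$C\big(\varepsilon^{-6d-7}t^{-1/2}+\varepsilon^d\big)\le C\big(\varepsilon^{3d-7}+\varepsilon^d\big).$$
This is at most $C\varepsilon$, because $d\ge3$. ∎

## APPENDIX D: PROOFS OF THE COUNTEREXAMPLES

In both examples the two actions cost $0$ and $1$, and the policy chooses the second with probability $q(\theta)$.

### A. Proof of Proposition 1

We will choose a smooth, strictly increasing $q:\mathbb R\to[\frac14,\frac34]$ with $|q'|,|q''|\le1$. The EVaR of a Bernoulli variable is concave in its mean, by the dual formula. It equals $1$ at mean $1$. It is below $1$ on $[0,\frac34]$, because $\log\frac43>\beta$. It is therefore strictly increasing on that interval, which proves part 1. The policy has bounded score and $\phi^*(u)=e^{u-1}$ is smooth, so the stated assumptions of [1] hold.

Write $\zeta_k$ for the policy step size in [1]. The policy update has the form
$$\theta_{k+1}=\Gamma_\Theta\big[\theta_k-\zeta_k(c_kq'(\theta_k)+\eta_k)\big].$$
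Here $0<c_k\le\bar c$ is determined by the dual variables, and $\eta_k$ is a martingale difference with variance at most $\sigma^2$. The constants $\bar c$ and $\sigma$ do not depend on the choice of $q$. Added noise only changes $\sigma$.

Choose $0=k_0<k_1<\cdots$ with $\sum_{k\ge k_i}\zeta_k^2\le16^{-i}\sum_k\zeta_k^2$. By Doob's inequality there is $r$, independent of $q$, such that with probability at least $1-\delta$,
$$\Big|\sum_{k=k_i}^l\zeta_k\eta_k\Big|\le r2^{-i}\quad\text{for all }i\text{ and all }l\ge k_i .\tag{11}$$
Put $a_i=6r2^{-i}$ and $A=2a_0$. Choose $q$ with $q(0)=\frac12$ and $q'>0$ away from $0$, such that
$$\bar c\,\big(\max_k\zeta_k\big)\,q'(\theta)\le\frac{|\theta|}2,\qquad\bar c\sum_{k=k_i}^{k_{i+1}-1}\zeta_k\max_{|\theta|\le2a_i}q'(\theta)\le r2^{-i}\quad\text{for all }i.\tag{12}$$
To construct it, take $q'$ to be a sum of smooth bumps with compact supports in $\mathbb R\setminus\{0\}$, whose positivity sets cover $\mathbb R\setminus\{0\}$. Each bump affects only finitely many of the conditions (12), so sufficiently small positive coefficients work.

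Assume (11) and $\theta_{k_i}\ge a_i$. We show by induction on $l$ that $\theta_l\ge a_i/2$ for $k_i\le l\le k_{i+1}$. We may assume that $\theta_l<2a_i$. If some iterate with index in $[k_i,l)$ is at least $2a_i$, start from the last such iterate. By (12), its value after the drift step is at least $a_i$. Otherwise start from $\theta_{k_i}\ge a_i$.

In either case, the upper projection is inactive from that point until time $l$. The remaining drift is at most $r2^{-i}$, and the total noise is at most $2r2^{-i}$. Thus
$$\theta_l\ge a_i-3r2^{-i}=a_i/2=a_{i+1}.$$
Induction on $i$ proves part 2. ∎

### B. Proof of Proposition 2

Write $\theta=(v,y)$, and let
$$\Theta=[0,\tfrac1{16}]\times\{y\in\mathbb R^{\kappa-1}:|y|\le1\},\qquad q(\theta)=\tfrac12+\tfrac14\big(v|y|^2+|y|^4-v^6\big).$$
Take $\phi$ to be the indicator of $\{1\}$. Then $F=q$ and $L_\mu=q+\nu$. After time $t_0$, the $\theta$-component of $X$ is a reflected diffusion in $\Theta$ with generator $\mathcal A=\varepsilon\Delta-\nabla q\cdot\nabla$, where $\Delta$ now denotes the Laplacian.

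Let $U=v^2-|y|^2/4$. The set $\{U\le0\}$ contains no local minimizer. Indeed, if $y\ne0$, shrinking $y$ lowers $q$. The only other point of the set is the origin, where increasing $v$ lowers $q$. It therefore suffices to prove that $\limsup_kU(\theta_k)\le0$ with positive probability.

Put $\ell=10(p+2)$ and $\Psi=(U^+)^\ell$. The hypothesis gives $\kappa-1\ge20\ell$. Where $U>0$, we have $|y|^2<4v^2$. Hence $2|y|^2\le v/2$ and $|\nabla U|^2\le5v^2$ there. Since
$$4\nabla q\cdot\nabla U=|y|^2(v-2|y|^2)-12v^6,\qquad\Delta U=2-\frac{\kappa-1}2,$$
we obtain
$$\frac{\mathcal A\Psi}{\ell U^{\ell-1}}\le-\frac{v|y|^2}8+3v^6+\varepsilon(2-10\ell)+\frac{5(\ell-1)\varepsilon v^2}U .\tag{13}$$

Suppose that $\varepsilon^{1/2}\le U\le\varepsilon^{2/5}$, with $\varepsilon$ small.

- If $|y|^2\le2v^2$, then $v^2\le2U$. The right side of (13) is at most $24\varepsilon^{6/5}-8\varepsilon\le-\varepsilon$.
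- If $|y|^2>2v^2$, it is at most $-v^3/4+3v^6+5\ell\varepsilon^{1/2}v^2-\varepsilon$. This is at most $-\varepsilon$, because $\varepsilon^{1/4}\le v\le\frac1{16}$.

Where $U<\varepsilon^{1/2}$, we have $\mathcal A\Psi+\varepsilon\Psi\le C\varepsilon^{\ell/2-1}$. Therefore
$$\mathcal A\Psi\le-\varepsilon\Psi+C\varepsilon^{\ell/2-1}\quad\text{on }\{U\le\varepsilon^{2/5}\}.$$
The only part of the boundary of $\Theta$ that meets $\{U>0\}$ is $v=\frac1{16}$, and reflection there decreases $\Psi$.

Suppose that a stage starts with $U\le100\varepsilon^{9/20}$. On $\Omega_0$, we have $U(X_s)\le101\varepsilon^{9/20}$ up to time $t_0$. Let $\tau$ be the first time at which $U(X_s)=\varepsilon^{2/5}$. Itô's formula, applied to $\Psi$ and to $e^{\varepsilon s}\Psi$, gives
$$\Pr(\Omega_0,\ \tau\le t)\le C\varepsilon^{-2\ell/5}\big(\varepsilon^{9\ell/20}+\varepsilon^{-p+\ell/2-1}\big)\le C\varepsilon,$$
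$$\Pr\big(\Omega_0,\ \tau>t,\ U(X_t)>\varepsilon^{9/20}\big)\le\varepsilon^{-9\ell/20}\big(e^{-\varepsilon t'}+C\varepsilon^{\ell/2-2}\big)\le C\varepsilon .$$

Lemma 3 applies because $p\ge9$. With probability at least $1-C\varepsilon$, all iterates of the stage therefore satisfy $U\le2\varepsilon^{2/5}$, and the last one satisfies
$$U\le2\varepsilon^{9/20}\le100(\varepsilon/64)^{9/20}.$$
This is the starting condition for the next stage.

Choose $j_0\ge2$ so large that these estimates apply from stage $j_0$ on and $C\sum_{j\ge j_0}\varepsilon_j<1$. Because the steps are Gaussian, stage $j_0$ starts in $\{U<0\}$ with positive probability. With positive probability, all subsequent stages then satisfy the bounds above, and $\limsup_kU(\theta_k)\le0$. ∎

## REFERENCES

[1] X. Ni and L. Lai, "Risk-sensitive reinforcement learning with ϕ-divergence-risk," *IEEE Trans. Inf. Theory*, 2025, doi:10.1109/TIT.2025.3569697.

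[2] A. Ahmadi-Javid, "Entropic value-at-risk: A new coherent risk measure," *J. Optim. Theory Appl.*, vol. 155, 2012.

[3] Y. Chow and M. Ghavamzadeh, "Algorithms for CVaR optimization in MDPs," *NeurIPS*, 2014.

[4] A. Tamar, Y. Chow, M. Ghavamzadeh, and S. Mannor, "Policy gradient for coherent risk measures," *NeurIPS*, 2015.

[5] N. Vijayan and L. A. Prashanth, "A policy gradient approach for optimization of smooth risk measures," arXiv:2202.11046.

[6] S. R. Patel, S. Gupte, S. Pachal, L. A. Prashanth, and S. P. Bhat, "Reinforcement learning with an expectile-based objective," arXiv:2602.09300.

[7] K. Zhang, A. Koppel, H. Zhu, and T. Başar, "Global convergence of policy gradient methods to (almost) locally optimal policies," *SIAM J. Control Optim.*, vol. 58, 2020.

[8] K. Wang, D. Liang, N. Kallus, and W. Sun, "A reductions approach to risk-sensitive reinforcement learning with optimized certainty equivalents," *ICML*, 2025.

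[9] C. Chávez and Y. Li, "Sample complexity for Markov decision processes and stochastic optimal control with static risk measures," arXiv:2604.04795.

[10] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, 1990.

[11] P. Mertikopoulos, N. Hallak, A. Kavis, and V. Cevher, "On the almost sure convergence of stochastic gradient descent in non-convex problems," *NeurIPS*, 2020.

[12] P. Bianchi, W. Hachem, and S. Schechtman, "Stochastic subgradient descent escapes active strict saddles on weakly convex functions," *Math. Oper. Res.*, 2024.

[13] D. Davis, D. Drusvyatskiy, and L. Jiang, "Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization," arXiv:2108.11832.

[14] S. Schechtman, "Stochastic subgradient descent on a generic definable function converges to a minimizer," arXiv:2109.02455.

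[15] K. Karatapanis, "One-dimensional system arising in stochastic gradient descent," *Adv. Appl. Probab.*, vol. 53, 2021.

[16] S. B. Gelfand and S. K. Mitter, "Recursive stochastic algorithms for global optimization in $\mathbb R^d$," *SIAM J. Control Optim.*, vol. 29, 1991.

[17] B. Hajek, "Cooling schedules for optimal annealing," *Math. Oper. Res.*, vol. 13, 1988.

[18] R. Holley, S. Kusuoka, and D. Stroock, "Asymptotics of the spectral gap with applications to the theory of simulated annealing," *J. Funct. Anal.*, vol. 83, 1989.

[19] Y. Zhang, P. Liang, and M. Charikar, "A hitting time analysis of stochastic gradient Langevin dynamics," *COLT*, 2017.

[20] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, "What is the long-run distribution of stochastic gradient descent? A large deviations analysis," *ICML*, 2024.

[21] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, and S. Zhang, "Towards a theory of non-log-concave sampling: First-order stationarity guarantees for Langevin Monte Carlo," *COLT*, 2022.

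[22] S. Bubeck, R. Eldan, and J. Lehec, "Sampling from a log-concave distribution with projected Langevin Monte Carlo," *Discrete Comput. Geom.*, vol. 59, 2018.

[23] A. Das, D. Nagaraj, and A. Raj, "Utilising the CLT structure in stochastic gradient based sampling: Improved analysis and faster algorithms," *COLT*, 2023.

[24] Y. Li, "Sample average approximation for distributionally robust optimization with ϕ-divergences," arXiv:2604.10855.

[25] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

[26] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[27] H. Tanaka, "Stochastic differential equations with reflecting boundary condition in convex regions," *Hiroshima Math. J.*, vol. 9, 1979.

[28] Z.-Q. Chen, "On reflecting diffusion processes and Skorokhod decompositions," *Probab. Theory Related Fields*, vol. 94, 1993.

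[29] R. F. Bass and P. Hsu, "Some potential theory for reflecting Brownian motion in Hölder and Lipschitz domains," *Ann. Probab.*, vol. 19, 1991.
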